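# Scaling Alone: Steering Federated Learning to Any Model with Clean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRFL certificate against backdoors in federated learning (Xie et al., 2021) compares a poisoned run with a reference run. In the reference run the attacker uses clean data but still multiplies its update by a scale factor. We ask what this factor can do alone when it may change from round to round. We show that one scalar per round can control the entire model. For analytic, smooth, strongly convex losses we prove a zero–one law. Above an explicit and optimal bound on the scale, a client reaches either a null set of models or every model, and the second alternative survives clipping. It holds for regularized logistic regression on almost every dataset. For almost every least-squares problem without clipping we find the exact threshold: once the client can make training diverge, it can end training at any model it chooses. Finally, when the other clients take small steps, we give an attack that uses only the attacker's own data and tolerates inverse-polynomial noise.

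## 1 Introduction

A model replacement attack on federated learning (FL) has two ingredients. The attacker trains on poisoned data, and it multiplies its update by a factor $\gamma$ so that the update survives averaging (Bhagoji et al., 2019; Bagdasaryan et al., 2020). The data is understood to carry the backdoor, and the factor only to amplify it.

Certifiably Robust Federated Learning (CRFL; Xie et al., 2021) builds this view into its guarantee. Its server clips and perturbs the global model, and its certificate bounds the effect of a data perturbation $\delta$. In the proof (their Appendix B.3), the benign reference run retains the attacker's factor $\gamma$, on the grounds that scaling a clean update merely changes a learning rate. The certificate therefore charges nothing for scaling when $\delta=0$. CRFL treats one attack round and proposes to handle recurring attacks by repeating the analysis.

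We ask whether the reference run is still benign when scaling recurs: **which models can a client produce if it has clean data, computes its updates honestly, and chooses only their length?** Every such update points toward a better fit of the client's own data. Nevertheless, the answer is typically all models.

**Technical Contributions.**

- We prove a zero–one law for heterogeneous, nonquadratic losses with any number of local steps (Theorem 1).
- For almost every least-squares problem, we show that the reachable set jumps from a bounded set to all of $\mathbb R^d$ when the first eigendirection becomes unstable (Theorem 2).
- We give a polynomial-length attack that works through clipping and noise without knowing the other clients' losses (Theorem 3).

## 2 Related Work

**Backdoor Attacks and Clean Data.** A client that sends arbitrary vectors controls any linear aggregator (Blanchard et al., 2017). Farhadkhani et al. (2022) reproduce gradient attacks by poisoning data. The closest attack to ours is that of Shumailov et al. (2021), who plant backdoors empirically by reordering clean samples. Lessard et al. (2019) study the choice of training samples as a control problem. All of these attackers choose among update directions. Ours is given a single direction in each round.

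**Controllability of Iterations.** For a single quadratic loss, choosing step sizes means choosing the roots of a polynomial. The reachable sets of such commuting systems are studied by Jordan (2008) and Tie et al. (2010). In FL the steps do not commute, and they need not be linear. General accessibility theory (Jakubczyk and Sontag, 1990) decides when a reachable set has interior. To our knowledge, global reachability and its thresholds have not been established for FL.

We borrow four ideas:

- moving along a curve of equilibria (Coron and Trélat, 2004);
- replacing an equilibrium by a nearby periodic orbit (Coron, 1992);
- the genericity of nonsingular controls (Sontag and Wirth, 1998);
- the recursive ordering of Chebyshev steps (Lebedev and Finogenov, 1971; Agarwal et al., 2021).

## 3 Preliminaries

### 3.1 Federated Averaging

There are $N\ge2$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, where $d\ge2$, and positive weights $p_i$ summing to one. Each client takes $\tau$ full-batch gradient steps of size $\eta$. Its local model is $\Psi_i(w)$, where $\Psi_i=(\mathrm{id}-\eta\nabla F_i)^{\circ\tau}$. We write $D_i(w)=w-\Psi_i(w)$.

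As in CRFL, the server averages the updates and applies $\mathrm{Clip}_\rho$, the projection onto the Euclidean ball $\|w\|\le\rho$. It then adds independent noise $\xi_t\sim\mathcal N(0,\sigma^2I)$, except in the last round. The value $\rho=\infty$ means no clipping.

### 3.2 Threat Model

Client 1, of weight $p=p_1\le1/2$, multiplies its honest update by $\gamma_t\in[1,\Gamma]$ and does nothing else. Thus

$$w_{t}=\mathrm{Clip}_\rho\big(f_{\gamma_t}(w_{t-1})\big)+\xi_t,\qquad f_\gamma(w)=w-\gamma pD_1(w)-\sum_{i\ge2}p_iD_i(w).$$

Let $S(\gamma)=1-p+p\gamma$ be the total weight.

A *word* is a finite schedule $u=(\gamma_1,\dots,\gamma_k)$, and $f_u=f_{\gamma_k}\circ\dots\circ f_{\gamma_1}$. We write $\gamma^{[k]}$ for a constant word. A word is *regular at $x$* if the derivative of $u\mapsto f_u(x)$ is surjective there. The same terms apply to any other family of maps.

## 4 Methodology

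### 4.1 Steering with Known Losses

Each constant scale $\gamma$ has an equilibrium $w(\gamma)$. For $\gamma$ near 1 it attracts every model. For large $\gamma$ it repels, so a small neighborhood of it eventually expands over every model. To reach a target $z$, the attacker connects these two regimes.

> **Algorithm 1.**
> 1. Let training approach an attracting equilibrium.
> 2. Follow the curve $w(\gamma)$ to its repelling end, using small variations of the scale to remain near it.
> 3. Land exactly on a backward iterate of $z$.
> 4. Run the expanding dynamics forward to $z$.

The difficulty is Step 2. The equilibria acquire $d$ unstable directions, and at some equilibria the scale has no first-order effect on one of them. We bypass these points using periodic schedules.

### 4.2 Steering with Local Knowledge

If the other clients' updates are small, the attacker can treat them as disturbances.

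> **Algorithm 2.**
> 1. Pull the model to the minimizer $a$ of $F_1$.
> 2. Amplify the server's latest noise with one large step.
> 3. Use a perturbed Chebyshev schedule to turn this displacement into a small multiple of $-\nabla^2F_1(a)^{-1}(z-a)$.
> 4. The honest update now points toward $z$. Take one large step.

## 5 The Reach of Scaling

### 5.1 Reachable Models

**Goal.** We seek conditions under which every target $z$ can be made the final model. This covers every backdoored model that the parameter space can express.

**Assumption 1.** Each $F_i$ is real analytic, $\mu$-strongly convex and $\beta$-smooth, and $\eta\le1/\beta$.

Put $m=1-(1-\eta\mu)^\tau$. Each $\Psi_i$ is $(1-m)$-Lipschitz, so each $D_i$ is $m$-strongly monotone. Hence $f_\gamma$ has a unique fixed point $w(\gamma)$, which is analytic in $\gamma$ by the implicit function theorem. Write

$$w^*=w(1),\qquad \rho_0=\max_{1\le\gamma\le\Gamma}\|w(\gamma)\|.$$

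Strong monotonicity gives $\rho_0\le\max_i\|D_i(0)\|/m$ for every $\Gamma$.

An instance is *trapped* if the models reachable from $w^*$, without clipping or noise, form a Lebesgue-null set. This happens, for example, when all the losses share a mirror symmetry.

**Main Results.**

**Theorem 1 (Zero–One Law).** *Let Assumption 1 hold, let $\sigma=0$ and $\rho_0<\rho\le\infty$, and suppose that*

$$S(\Gamma)\,m>\frac{2}{1-\rho_0/\rho}.\tag{1}$$

*Then either the instance is trapped, or for every $w_0$ and every $z$ with $\|z\|\le\rho$, some schedule in $[1,\Gamma]$ leads from $w_0$ exactly to $z$. In the second case, if $\rho<\infty$, every sufficiently large number of rounds works for all $w_0,z$ in the ball.*

**Proposition 1.** *Under Assumption 1, let $A$ be the Jacobian of $f_1$ at $w^*$ and let $b=-pD_1(w^*)$. If $\det[b,Ab,\dots,A^{d-1}b]\ne0$, the instance is not trapped.*

*For $\ell_2$-regularized binary logistic regression in which client 1 has at least $d$ samples, this condition holds for all labels and almost all features in the unit ball.*

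Condition (1) makes every direction unstable. For typical least-squares problems, a single unstable direction is enough. Let $F_i(w)=\frac12(w-a_i)^\top H_i(w-a_i)$ with $0\prec H_i\prec I/\eta$. The linear part of $f_\gamma$ is

$$A(\gamma)=I-\gamma pM_1-\sum_{i\ge2}p_iM_i,\qquad M_i=I-(I-\eta H_i)^\tau.$$

Its smallest eigenvalue $\lambda(\gamma)$ is positive at $\gamma=1$ and decreases strictly to $-\infty$. Define the *divergence threshold* $\Gamma^*$ by $\lambda(\Gamma^*)=-1$.

**Theorem 2 (Divergence Implies Control).** *Let $\sigma=0$ and $\rho=\infty$. For almost every $(H_i,a_i)_{i\le N}$ and every $w_0$, the set of reachable models is bounded if $\Gamma<\Gamma^*$ and equals $\mathbb R^d$ if $\Gamma>\Gamma^*$.*

Our quantitative result uses a different assumption.

**Assumption 2.** We have $\tau=1$ and $\eta\le1/\beta$. The loss $F_1$ is $\mu$-strongly convex and $\beta$-smooth, with a $\beta L$-Lipschitz Hessian. Its minimizer satisfies $\|a\|<\rho$. The eigenvalues of $\nabla^2F_1(a)/\beta$ are at distance at least $g>0$ from each other and from zero.

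**Theorem 3 (Steering through Noise).** *There is an absolute constant $C$ with the following property. Under Assumption 2, let $\varepsilon,\alpha\in(0,1)$ and*

$$K\ge\max\{d,\ \beta/\mu,\ 1/g,\ L,\ \rho,\ 1/(\rho-\|a\|),\ 1/\varepsilon,\ 1/\alpha\}.$$

*Let $0<\sigma\le K^{-C}$. Suppose that the other clients' combined weighted update is an arbitrary function of the past with norm at most $K\sigma$.*

*For any $w_0,z$ in the ball, an attacker who knows only $F_1$, the protocol parameters and the broadcast models can ensure $\|w_T-z\|\le\varepsilon$ with probability at least $1-\alpha$. It needs*

$$T=O\Big(\frac\beta\mu\log\frac1\sigma+\frac{\log d}{g}\Big)$$

*rounds and scales in $[1,\,K^C/(p\eta\beta\sqrt\sigma)]$.*

We make four remarks.

1. Without clipping, the constant 2 in (1) is optimal (Section 6).
2. We have $\Gamma^*>1+1/p$, and $\Gamma^*\to1+1/p$ as $\tau\to\infty$. With equal weights this limit is $N+1$, just above the factor $N$ used in model replacement.
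3. Exact control needs at least $d$ rounds, since a Lipschitz image of $[1,\Gamma]^T$ is null for $T<d$.
4. By continuity, the schedules of Theorems 1 and 2 end near $z$ with high probability when $\sigma$ is small enough. We do not bound their length or noise tolerance. Theorem 3 bounds both, at the price of larger scales and small honest updates.

Two lemmas carry the proofs.

### 5.2 Transport along Equilibria

Let $X$ be $\mathbb R^d$ or its unit sphere, and let $n=\dim X$. Let $J\subset(1,\Gamma)$ be a compact interval, and let $x(\gamma)$, $\gamma\in J$, be a continuous curve in $X$. Let $G_\gamma(x)\in X$ be analytic in $(x,\gamma)$ on an open neighborhood of the graph of the curve, with $G_\gamma(x(\gamma))=x(\gamma)$.

Fix an open neighborhood $V$ of the curve. Write $x\Rightarrow y$ if trajectories from $x$ that stay in $V$ and use scales in $(1,\Gamma)$ can end arbitrarily near $y$. By continuity, this relation is transitive.

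**Lemma 1.** *Let $\gamma_a,\gamma_b\in J$, and suppose that:*

1. *The Jacobian of $G_{\gamma_a}$ at $x(\gamma_a)$ has spectral radius below 1.*
2. *There is an analytic function $\Delta$ on $X\times\mathbb R^\ell$ with $\Delta(x(\gamma),\cdot)\not\equiv0$ for each $\gamma\in J$. A word $u$ is regular at $x$ whenever $G_u(x)$ is defined and $\Delta(x,u)\ne0$.*
3. *For some $k\ge(n+2)\ell$, no Jacobian of $G_\gamma$ at $x(\gamma)$, $\gamma\in J$, has a $k$-th root of unity as an eigenvalue.*

*Then there are pairs $(u,y)$ arbitrarily near $(\gamma_b^{[k]},x(\gamma_b))$ with $G_u(y)=y$ and $x(\gamma_a)\Rightarrow y$. Moreover, $\Delta$ is nonzero on some block of $\ell$ consecutive letters of $u$, evaluated at the point where the orbit of $y$ enters that block.*

The proof is in Appendix A. We apply the lemma to models for Theorem 1 and to their directions for Theorem 2.

### 5.3 Stable Interpolation

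**Lemma 2.** *Let $0=\lambda_0<\lambda_1<\dots<\lambda_d\le1$ have gaps at least $g$, and let $|t_i|\le1/2$. There are $n=O(g^{-1}\log d)$ steps $s_1,\dots,s_n\in[1/2,4n^2]$ such that, for every $1\le i\le d$,*

$$\prod_{j=1}^n(1-s_j\lambda_i)=t_i,\qquad \Big|\prod_{j=j_1}^{j_2}(1-s_j\lambda_i)\Big|\le16n^6\quad\text{for all }j_1\le j_2.$$

The first identity shapes the model, and the second controls the amplification of noise. The proof is in Appendix C.

**Consequences for Certification.** Our results do not contradict CRFL's single-round statement. They show that its reference run cannot be treated as clean once attacks recur. All our attacks have $\delta=0$, so they coincide with that run.

A comparison with the unscaled run is possible when every $f_\gamma$, $\gamma\in[1,\Gamma]$, is $q$-Lipschitz with $q<1$. Suppose that $\|D_1\|\le B$ along the unscaled run. Since $f_\gamma-f_1=-(\gamma-1)pD_1$ and clipping is nonexpansive, the two runs with the same start and noise differ by at most

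$$\frac{(\Gamma-1)pB}{1-q}.\tag{2}$$

For least squares this applies to every $\Gamma<\Gamma^*$. Above $\Gamma^*$, Theorem 2 rules out any bound that is uniform in the clipping radius and the number of rounds.

## 6 Examples

We give exact examples in place of experiments. All are without clipping or noise.

**A Two-Round Backdoor.** Ten equally weighted clients share a quadratic loss with $M_i=\mathrm{diag}(1/2,1/4)$. Start at $w^*+(1,1)$. The scales 11 and 431 lead to $w^*+(0,1/2)$ and then to $w^*+(0,-5)$. The final linear predictor agrees with the optimal one on all inputs whose second feature vanishes. That feature now acts as a trigger.

**Effect of Heterogeneity.** In the same example $\Gamma^*=31$, but the second coordinate of $w-w^*$ cannot grow unless $\Gamma>71$. So Theorem 2 needs its exceptional set. For $31<\Gamma<71$, almost every sufficiently small perturbation of the clients' losses makes every model reachable.

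**Optimality of (1).** Give all clients the same diagonal Hessian, with distinct entries and first entry $\mu$. Let the honest clients share a minimizer that differs from the attacker's in every coordinate. By Proposition 1 and the Vandermonde determinant, the instance is not trapped. If $S(\Gamma)m<2$, the first coordinate evolves by uniform contractions and stays bounded.

## 7 Conclusion

The length of an honest update is enough to control a convex federated model, and for typical least-squares problems this begins exactly at the divergence threshold. Certificates against recurring attacks must therefore account for scaling even when the data is clean. Our results concern averaging with full-batch attacker updates. They do not cover per-client clipping or robust aggregation, and we do not claim that the attacks succeed at the noise levels of CRFL's experiments.

## References

- Agarwal, Goel, Zhang (2021). Acceleration via fractal learning rate schedules. *ICML*.
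- Bagdasaryan, Veit, Hua, Estrin, Shmatikov (2020). How to backdoor federated learning. *AISTATS*.
- Bhagoji, Chakraborty, Mittal, Calo (2019). Analyzing federated learning through an adversarial lens. *ICML*.
- Bierstone, Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Blanchard, El Mhamdi, Guerraoui, Stainer (2017). Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*.
- Coron (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5.
- Coron, Trélat (2004). Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM J. Control Optim.* 43.
- Farhadkhani, Guerraoui, Hoang, Villemaud (2022). An equivalence between data poisoning and Byzantine gradient attacks. *ICML*.
- Hautus (1970). Stabilization, controllability and observability of linear autonomous systems. *Indag. Math.*
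- Jakubczyk, Sontag (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.* 28.
- Jordan (2008). *Reachable sets of numerical iteration schemes*. PhD thesis, Würzburg.
- Lebedev, Finogenov (1971). Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Comput. Math. Math. Phys.* 11.
- Lessard, Zhang, Zhu (2019). An optimal control approach to sequential machine teaching. *AISTATS*.
- Shumailov et al. (2021). Manipulating SGD with data ordering attacks. *NeurIPS*.
- Sontag, Wirth (1998). Remarks on universal nonsingular controls for discrete-time systems. *Systems Control Lett.* 33.
- Tie, Cai, Lin (2010). On uncontrollable discrete-time bilinear systems which are "nearly" controllable. *IEEE Trans. Automat. Control* 55.
- Xie, Chen, Chen, Li (2021). CRFL: Certifiably robust federated learning against backdoor attacks. *ICML*.

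# Appendix

- Appendix A proves the transport lemma.
- Appendix B proves Theorem 1, Proposition 1 and Theorem 2.
- Appendix C proves the interpolation lemma and Theorem 3.

## A Proof of Transport along Equilibria

We use two standard facts.

**(F1)** The common zero set of finitely many real-analytic functions is a countable union of submanifolds (Bierstone and Milman, 1988). If these all have codimension at least two, its complement in a connected open domain is connected and dense.

**(F2)** Let $P,B$ be real matrices. Suppose that no complex left eigenvector $\psi$ of $P$ with eigenvalue of modulus at least 1 satisfies $\psi B=0$. Then $P+BQ$ has spectral radius below 1 for some real matrix $Q$ (Hautus, 1970).

**Step 1: periodic orbits.** By hypothesis 3, the implicit function theorem applies to $G_u(x)=x$ at each $(\gamma^{[k]},x(\gamma))$. By compactness and local uniqueness, the solutions form an analytic map $W(u)$ on a convex open neighborhood $U\subset(1,\Gamma)^k$ of these constant words.

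Shrink $U$ so that the periodic orbits stay in $V$ and visit only points $x$ with $\Delta(x,\cdot)\not\equiv0$. This is possible because both conditions are open.

**Step 2: bad words do not separate $U$.** Split the first $(n+2)\ell$ letters of $u$ into $n+2$ blocks. Let $E\subset U$ consist of the words for which $\Delta$ vanishes on every block along the orbit of $W(u)$. This is an analytic zero set.

For any set $Y$, let $\dim Y$ be the largest dimension of a smooth submanifold contained in $Y$. For a smooth map $\pi$, the constant rank theorem, applied on an open piece of such a submanifold, gives

$$\dim Y\le\dim\pi(Y)+\max_c\dim\big(Y\cap\pi^{-1}(c)\big).$$

Apply this to $E$, first with $\pi=W$ and then with the projections onto the successive blocks. Once $W(u)$ and the earlier blocks are fixed, so is the point $x$ at which the next block begins. That block must lie in the zero set of $\Delta(x,\cdot)$, which has dimension at most $\ell-1$. Therefore

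$$\dim E\le n+(n+2)(\ell-1)+\big(k-(n+2)\ell\big)=k-2.$$

By (F1), $U'=U\setminus E$ is connected and dense in $U$.

**Step 3: good orbits can be stabilized.** Fix $u\in U'$ and work in a chart at $W(u)$. Let $P$ and $B$ be the derivatives of $G_u(x)$ in $x$ and in $u$ at $x=W(u)$. Let $R$ be the Jacobian of the steps that follow a regular block.

If $\psi B=0$, regularity of that block gives $\psi R=0$, and hence $\psi P=0$. So (F2) supplies a matrix $Q$ and a norm in which $P+BQ$ is a contraction.

By continuity, for all $u_2$ near $u$, the map

$$x\mapsto G_{u_2+Q(x-W(u_2))}(x)$$

fixes $W(u_2)$ and contracts a ball around it whose radius does not depend on $u_2$. For a small radius, its steps stay in $V$ and use scales in $(1,\Gamma)$. Thus $W(u_1)\Rightarrow W(u_2)$ for all $u_1,u_2$ sufficiently near $u$.

**Step 4: chaining.** Connectedness and transitivity give $W(u_1)\Rightarrow W(u_2)$ for all $u_1,u_2\in U'$.

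By hypothesis 1, for $u_1$ sufficiently near $\gamma_a^{[k]}$, iterating $G_{u_1}$ from $x(\gamma_a)$ converges to $W(u_1)$ within $V$. Choose such a word $u_1\in U'$, and choose $u\in U'$ arbitrarily near $\gamma_b^{[k]}$. Then $y=W(u)$ has the required properties. ∎

## B Proofs of Exact Reachability

### B.1 Proof of Theorem 1

Assume that the instance is not trapped.

**The two ends.** We have

$$f_\gamma=(1-S(\gamma))\,\mathrm{id}+\gamma p\Psi_1+\sum_{i\ge2}p_i\Psi_i.$$

Its Lipschitz constant is at most $S(\gamma)(2-m)-1$. Choose $\gamma_a>1$ so near 1 that $f_{\gamma_a}$ is a contraction.

Choose $\gamma_b\in(\gamma_a,\Gamma)$ such that (1) holds with $\gamma_b$ in place of $\Gamma$. For $\gamma$ near $\gamma_b$, the map $-f_\gamma$ is strongly monotone with constant $S(\gamma)m-1>1$. Hence $f_\gamma$ is a diffeomorphism whose inverse is a contraction. If $\|z\|\le\rho<\infty$, then

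$$\|f_\gamma^{-1}(z)\|\le\rho_0+\frac{\rho+\rho_0}{S(\gamma)m-1}<\rho.\tag{3}$$

**Every point has a regular word.** Let $Z$ be the set of points at which no real word is regular. It is closed. It is also invariant under every $f_\gamma$: if $u$ is regular at $f_\gamma(x)$, then $(\gamma,u)$ is regular at $x$.

If $Z$ were nonempty, iterating $f_1$ would give $w^*\in Z$. By Sard's theorem the instance would then be trapped. So $Z$ is empty.

Appending $\gamma_b$ preserves regularity. By compactness, a single length $\ell$ therefore serves all points $w(\gamma)$ with $\gamma\in J=[\gamma_a,\gamma_b]$. Hypothesis 2 of Lemma 1 holds with $\Delta=\det(BB^\top)$, where $B=\partial_uf_u(x)$.

**Choice of period.** Let $A_\gamma$ be the Jacobian of $f_\gamma$ at $w(\gamma)$. Strong monotonicity of the $D_i$ excludes the eigenvalue 1.

The analytic function $\det(I-A_\gamma\otimes A_\gamma)$ is nonzero at $\gamma_a$, so it has finitely many zeros in $J$. It vanishes whenever $A_\gamma$ has an eigenvalue of modulus 1. Only finitely many such eigenvalues therefore occur along the curve. Every sufficiently large prime $k$ satisfies hypothesis 3.

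**The schedule.** Apply Lemma 1 with $G=f$ and $V=\{\|w\|<\rho\}$. We obtain $u$ near $\gamma_b^{[k]}$ and $y=f_u(y)$ with $w(\gamma_a)\Rightarrow y$.

One block of $u$ is regular and all its steps have invertible Jacobians, so $u$ is regular at $y$. By the implicit function theorem, there is a neighborhood $O$ of $y$ in which any point can be sent to any other by a word near $u$, without leaving $V$.

The backward iterates $z_j=f_u^{-j}(z)$ converge to $y$. Fix $j$ with $z_j\in O$. The attacker proceeds as follows.

1. It repeats $\gamma_a$. The contraction $\mathrm{Clip}_\rho\circ f_{\gamma_a}$ brings the model arbitrarily near $w(\gamma_a)$.
2. It applies a fixed word that takes a neighborhood of $w(\gamma_a)$ into $O$.
3. It moves exactly to $z_j$.
4. It applies $u$ a total of $j$ times. By (3), clipping is inactive, and the run ends at $z$.

For $\rho<\infty$, all four lengths can be chosen uniformly over the ball, and the first phase can be prolonged freely. ∎

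### B.2 Proof of Proposition 1

At the word $1^{[d]}$, the partial derivatives of $f_u(w^*)$ are $A^{d-1}b,\dots,Ab,b$. If they are independent, nearby words in $(1,\Gamma)^d$ are regular, and the reachable set has interior.

For logistic regression, $F_i$ is the average of $\log(1+e^{-y\langle x,w\rangle})$ over the client's samples plus $\frac\mu2\|w\|^2$, and $\beta=\mu+1/4$. The point $w^*$, and hence the determinant, is analytic in the features. These range over a connected open set, so one nonzero value suffices.

Give the attacker's first $d$ samples the features $t_1e_1,\dots,t_de_d$ with $0<t_j<1$, and set all other features to zero. The coordinates decouple, and $A$ is diagonal.

If $b_j=0$, the honest update also vanishes in coordinate $j$, so $w_j^*$ minimizes every client's loss in that coordinate. This is impossible, since the honest minimizer is zero and the attacker's is not.

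The entry $A_{jj}$ depends continuously on $t_j$ alone. It is strictly smaller for $t_j>0$ than for $t_j=0$, because the logistic term has positive curvature. We can therefore make the diagonal entries distinct. The determinant is then $\prod_jb_j$ times a nonzero Vandermonde determinant. ∎

### B.3 Proof of Theorem 2

Move the origin to $w^*$, so that $f_\gamma(w)=A(\gamma)w+(\gamma-1)b$. If $\Gamma<\Gamma^*$, then $\max_{\gamma\in[1,\Gamma]}\|A(\gamma)\|<1$, and the reachable set is bounded. Now let $\Gamma>\Gamma^*$. Write $A(u)$ for the linear part of $f_u$.

**Step 1: generic conditions.** Almost every instance has the following properties.

- (a) $b\ne0$.
- (b) $A(\gamma)$ has simple spectrum for every $\gamma$. Let $v(\gamma)$ be a continuous unit eigenvector for $\lambda(\gamma)$.
- (c) For rational $\gamma$, the vector $M_1v(\gamma)$ is orthogonal to no eigenvector of $A(\gamma)$.

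Property (a) fails only if $\sum_{i\ge2}p_iM_i(a_1-a_i)=0$.

For the others, note that $H_i\mapsto M_i$ is a diffeomorphism. It suffices to consider almost every pair $(M_0,M_1)$, where $M_0=\sum_{i\ge2}p_iM_i$. Real symmetric matrices with a repeated eigenvalue have codimension two, so almost every line misses them. This gives (b). For fixed $\gamma$, use $(A(\gamma),M_1)$ as coordinates. Given $A(\gamma)$, property (c) excludes $d$ hyperplanes of matrices $M_1$.

Fix a rational $\gamma_a\in(\Gamma^*,\Gamma)$ and put $v=v(\gamma_a)$. The matrices $A(\gamma)$ have no common invariant subspace other than $0$ and $\mathbb R^d$. Indeed, such a subspace and its orthogonal complement are both spanned by eigenvectors of $A(\gamma_a)$. One of them contains $v$, hence $M_1v$, and hence everything by (c).

Since $A(\gamma)\prec I$, the eigenvalue $\lambda(\gamma_a)<-1$ has strictly *largest* modulus. Choose $\gamma_b$ slightly above the zero of $\lambda$. Then $\lambda(\gamma_b)\in(-1,0)$ has strictly *smallest* modulus. Thus $v(\gamma)$ joins an attracting direction to a repelling one.

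**Step 2: transport of directions.** Consider the linear system $x\mapsto A(\gamma)x$ on $\mathbb R^d$. The points with no regular word form a closed invariant set $Z$ that is stable under scalar multiplication.

If $Z\ne\{0\}$, its span is $\mathbb R^d$ by Step 1. It then contains a point outside $v^\perp$, and power iteration with $A(\gamma_a)$ gives $v\in Z$. However, the partial derivatives for the word $\gamma_a^{[d]}$ at $v$ are nonzero multiples of $A(\gamma_a)^jM_1v$ for $0\le j<d$. These are independent by (b) and (c). Hence $Z=\{0\}$.

Since $A(1)$ is invertible, appending the letter 1 preserves regularity. By compactness, one length $\ell$ serves all unit vectors.

Apply Lemma 1 on the sphere with

$$G_\gamma(x)=-\frac{A(\gamma)x}{\|A(\gamma)x\|},\qquad x(\gamma)=v(\gamma),\qquad J=[\gamma_b,\gamma_a],$$

and $\Delta=\det(BB^\top)$, where $B=\partial_u(A(u)x)$. The Jacobian eigenvalues are the ratios of the other eigenvalues of $A(\gamma)$ to $\lambda(\gamma)$. They are real and different from 1, so any large odd $k$ is admissible. At $\gamma_a$ they have modulus below 1.

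We obtain $u$ near $\gamma_b^{[k]}$ and a unit vector $y$ with

$$v\Rightarrow y,\qquad A(u)y=\nu y,\qquad -1<\nu<0.$$

By continuity, $\nu$ is simple and has strictly smallest modulus, and $A(u)$ has spectral radius below 1. All factors of $A(u)$ are invertible, so $u$ is regular at $y$ for the linear system on $\mathbb R^d$.

**Step 3: exact control far from the origin.** For $c\ne0$ and any word $u'$ of length $k$,

$$f_{u'}(x)/c=A(u')(x/c)+f_{u'}(0)/c.$$

The right side is smooth in $(u',x/c,1/c)$ and is a submersion in $u'$ at $(u,y,0)$. So there are $\theta\in(0,1)$ and $R$ such that an admissible word sends $x$ exactly to $x'$ whenever

$$|c|\ge R,\qquad\|x/c-y\|\le\theta,\qquad\|x'/(c\nu)-y\|\le\theta.\tag{4}$$

**Step 4: avoiding two hyperplanes.** The affine hull of the points reachable from $w_0$ is invariant under every $f_\gamma$. It contains $0$, by iterating $f_1$, and therefore contains $b$. It is thus a nonzero invariant subspace and equals $\mathbb R^d$.

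The same holds for the affine hull of the backward iterates of $z$ under the invertible maps $f_\gamma$. This is because an affine subspace invariant under $f_\gamma^{-1}$ is also invariant under $f_\gamma$.

By adding finitely many rounds at each end, we may therefore assume that:

- $w_0-w(\gamma_a)$ has a nonzero component along $v$;
- $z-w_u$ has a nonzero spectral component $c_0y$ with respect to $A(u)$, where $w_u$ is the fixed point of $f_u$.

In particular,

$$z_r:=f_u^{-r}(z)=c_0\nu^{-r}(y+o(1))\qquad(r\to\infty).$$

**Step 5: the schedule.** Repeating $\gamma_a$ a suitable number of times produces an arbitrarily large model with direction arbitrarily near $v$. Since $v\Rightarrow y$, one fixed word then produces a point $x$ with $\|x/c-y\|\le\theta$ and $|c|$ arbitrarily large. The affine terms of this fixed word are negligible in the limit.

Fix $j$ with $\big(\frac{1+\theta}{1-\theta}\big)^j\ge\nu^{-2}$. For large $|c|$, applying (4) $j$ times reaches $c'y$ for every

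$$c'\in c\nu^j\,\big[(1-\theta)^j,(1+\theta)^j\big].$$

The numbers $c_0\nu^{-r}$ alternate in sign, and those of each sign form a geometric sequence with ratio $\nu^{-2}$. So this interval contains one of them, and $r\to\infty$ as $|c|\to\infty$.

For large $r$, another application of (4) sends $c_0\nu^{-r}y$ to $z_{r-1}$. Applying $u$ a further $r-1$ times ends at $z$. ∎

## C Proofs of Steering through Noise

### C.1 Proof of Lemma 2

Let $n$ be the least power of two with $n\ge C_0g^{-1}\log d$, for a large absolute constant $C_0$.

**Ordering the Chebyshev roots.** With $T_k$ the Chebyshev polynomial and $0<\theta<\pi$, put

$$Q_{k,\theta}(\lambda)=\frac{T_k(1-2\lambda)-\cos\theta}{1-\cos\theta}.$$

Then $Q_{k,\theta}(0)=1$ and $Q_{2k,\theta}=Q_{k,\pi-\theta/2}\,Q_{k,\theta/2}$. On $[0,1]$,

$$|Q_{k,\theta}|\le\sin^{-2}(\theta/2)\le\pi^2/\theta^2.$$

Factor $Q=Q_{n,\pi/2}$ recursively in the displayed order. This gives a binary tree whose leaves are factors $1-\lambda/r$ with $1/(4n^2)\le r\le1$. We bound products of consecutive leaves on $[0,1]$.

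A first child has angle at least $\pi/2$, so it is bounded by 2. A proper prefix of a node is a product of at most $\log_2n$ first children. It is therefore bounded by $n$.

Every suffix of a node $(k,\theta)$, including the whole node, is bounded by $k^4\pi^2/\theta^2$. This is clear for $k=1$. Inductively, a suffix within the second child is bounded by $(k/2)^4\cdot4\pi^2/\theta^2$. Any other suffix is a suffix of the first child times the whole second child, so it is bounded by $4(k/2)^4\cdot4\pi^2/\theta^2$. This proves the claim. Since $\theta\ge\pi k/(2n)$ at every node, all suffixes are bounded by $4n^4$.

Every run of consecutive leaves is a suffix of one node followed by a proper, possibly empty, prefix of another. Its product is thus bounded by $4n^5$.

**Moving $d$ roots.** Write $\lambda=\sin^2(\phi/2)$, so that $Q(\lambda)=\cos n\phi$. For each $i$, let $r_i$ be the root nearest to $\lambda_i$ in the variable $\phi$.

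Their angular distance is at most $\pi/(2n)$, and $|d\lambda/d\phi|\le1/2$. Using $|\sin x|\ge2|x|/\pi$ for $|x|\le\pi/2$, we get

$$|r_i-\lambda_i|\le\frac1n,\qquad\Big|\frac{Q(\lambda_i)}{r_i-\lambda_i}\Big|\ge n.$$

The quotient is read as a limit when $r_i=\lambda_i$. The $r_i$ are distinct because $g>2/n$.

Replace $r_i$, in its position, by $r_i'=\lambda_i+y_i$ with $|y_i|\le1/n$. The new product at $\lambda_i$ equals $y_ic_i(y)$, where

$$c_i(y)=\frac{Q(\lambda_i)}{r_i-\lambda_i}\ \prod_{l}\frac{r_l}{r_l'}\ \prod_{l\ne i}\frac{r_l'-\lambda_i}{r_l-\lambda_i}.$$

The ratios in the two products are $1+O(1/(ngl))$ and $1+O(1/(ng|l-i|))$, respectively. Their deviations from 1 sum to $O(1/C_0)$. Hence any product of distinct such ratios lies in $[1/2,2]$, and $|c_i(y)|\ge n/2$.

The continuous map $y\mapsto(t_i/c_i(y))_i$ therefore sends the cube $[-1/n,1/n]^d$ into itself. By Brouwer's theorem it has a fixed point, at which the product takes the values $t_i$. Let $s_j$ be the reciprocals of the resulting roots. They lie in $[1/2,4n^2]$.

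**Stability after the move.** Let $P$ be an original product of consecutive leaves. If it omits $r_i$, its modified value at $\lambda_i$ has modulus at most $8n^5$.

If it contains $r_i$, Markov's polynomial inequality $\|P'\|_{[0,1]}\le2n^2\|P\|_{[0,1]}$ gives $|P(\lambda_i)/(r_i-\lambda_i)|\le8n^7$. The modified value then has modulus at most $2|y_i|\cdot8n^7\le16n^6$. ∎

### C.2 Proof of Theorem 3

Put $F=F_1/\beta$, $M=\nabla^2F(a)$ and $s_t=p\eta\beta\gamma_t$. A round has the form

$$w_t=\mathrm{Clip}_\rho\big(w_{t-1}-s_t\nabla F(w_{t-1})+h_t\big)+\xi_t,\qquad\|h_t\|\le K\sigma.$$

Moreover, $\|\nabla F(a+e)-Me\|\le L\|e\|^2$. We use coordinates in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$.

Write $x\lesssim y$, or $x=O_K(y)$, for a bound up to a factor $K^c$, where $c$ is absolute and independent of $C$. Taking $C$ large makes $O_K(\sqrt\sigma)$ smaller than any fixed power of $1/K$.

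**Phase 1.** Take $s_t=1$. Then

$$\|w_t-a\|\le(1-\mu/\beta)\|w_{t-1}-a\|+K\sigma+\|\xi_t\|.$$

After $O((\beta/\mu)\log(1/\sigma))$ rounds, $e=w-a$ satisfies $\mathbb E\|e\|\lesssim\sigma$. Each of the following events fails with probability at most $\alpha/3$.

- $\|e\|\lesssim\sigma$, by Markov's inequality.
- $|e_i|\ge\alpha\sigma/(3d)$ for all $i$. This holds because the latest noise is independent of the past, and each of its coordinates has density at most $1/(\sigma\sqrt{2\pi})$.
- The next $n+1$ noise vectors have total norm $O_K(\sigma)$, again by Markov's inequality. Here $n\lesssim1$ is given by Lemma 2.

Assume that all three events hold.

**Phase 2.** Take one step with $s=\sigma^{-1/2}$. The displacement from $a$ before clipping is $O_K(\sqrt\sigma)$, so clipping is inactive. The new displacement is

$$e'=-\sigma^{-1/2}Me+O_K(\sigma).$$

Thus $\sqrt\sigma\lesssim|e_i'|\lesssim\sqrt\sigma$ for every $i$. The attacker observes $e'$.

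**Phase 3.** Choose $s_*=K^c/\sqrt\sigma$, with an absolute $c$ large enough that the numbers

$$t_i=-\frac{(z-a)_i}{s_*\lambda_ie_i'}$$

lie in $[-1/2,1/2]$. Apply the steps given by Lemma 2. The ideal linear trajectory has norm at most $Y=16n^6\|e'\|$ and ends at $-M^{-1}(z-a)/s_*$.

While the actual displacement is at most $2Y\lesssim\sqrt\sigma$, clipping is inactive in the next round. During this time, the noise, the other clients' updates and the Taylor remainders have total norm $O_K(\sigma)$. By Lemma 2, later steps amplify each of them by at most $16n^6$.

The actual and ideal trajectories therefore differ by $O_K(\sigma)$, which is less than $Y$. By induction this holds throughout the phase. It ends at

$$e''=-M^{-1}(z-a)/s_*+O_K(\sigma).$$

**Phase 4.** Take one step with $s=s_*$. Before clipping, the model is

$$a+e''-s_*Me''+O_K\big(s_*\|e''\|^2+\sigma\big)=z+O_K(\sqrt\sigma).$$

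Clipping does not increase the distance to $z$, so the final error is at most $\varepsilon$.

All steps satisfy $1/2\le s_t\le K^C/\sqrt\sigma$. Since $p\eta\beta\le1/2$, the scales $\gamma_t$ lie in the stated range. ∎
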